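# Formulations for indicator problems with structured sparsity: the exponent is 2ω+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienstock and Chen approximate convex quadratic problems with indicator variables by a dynamic program whose cost grows as $\epsilon^{-(2\omega+2)}$, where $\omega$ is the treewidth of the constraint-block intersection graph. This is the square of the number of states. We show that no linear or second-order cone formulation that is independent of the objective can lower the exponent by more than one. For each fixed $\omega\ge4$ there are binary instances with $\mathrm{polylog}(1/\epsilon)$ variables that require size $\epsilon^{-(2\omega+1)+o(1)}$. The bound is unconditional. For binary instances the exponent $2\omega+1$ is attained, while pathwidth $\omega$ allows exponent $\omega+1$. For unrestricted algorithms we give a weaker, conditional separation of the two widths, by reduction from weighted maximum cut.

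## 1 Introduction

In problem QIB of Bienstock and Chen [3], blocks of continuous variables are switched on and off by binary indicators, subject to convex quadratic constraints and to combinatorial constraints on the indicators. We work with the special case in which only the indicators matter:

$$\min\ v^Tz\quad\text{s.t.}\quad a_r^Tz\le b_r\ \ (1\le r\le m),\qquad z\in\{0,1\}^n. \tag{1}$$

We call the constraint system a *binary instance*. Its constraints are of two kinds.

1. *Scaled* constraints have $\|a_r\|_1=1$ and may be slightly violated. Their largest support is denoted by $\Delta$.
2. *Combinatorial* constraints have coefficients in $\{0,1,-1\}$ and must hold exactly. Their largest support is denoted by $\kappa$.

Scaled constraints play the role of the mixed-integer constraints of [3]. To match that definition literally, give each one a private continuous slack variable. This affects none of the constructions below.

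**Definition 1.1. Constraint-block intersection graph** [3]. For a binary instance, this graph has one vertex per constraint. Two constraints are adjacent when they share a variable.

When this graph has treewidth $\omega$, the dynamic program of [3] takes $O((n+m)(2/\epsilon)^{2\omega+2})$ steps, multiplied by up to $\kappa^{2\omega+2}$ if there are combinatorial constraints. Its output is superoptimal and violates the scaled constraints by at most $\Delta\epsilon$. Each table has only about $\epsilon^{-(\omega+1)}$ entries. The exponent doubles because two tables are combined entry by entry wherever the tree branches. In contrast, the linear programs of Bienstock and Muñoz [4], which use the treewidth of a graph on the variables, have exponent $\omega+1$. We ask whether a better formulation could avoid the doubling.

**Definition 1.2. Formulation.** Let $F$ be the set of feasible binary points. Let $F_\epsilon$ be the set of binary points that satisfy the combinatorial constraints and violate each scaled constraint by at most $\epsilon$. An *$\epsilon$-formulation of arity $d$ and size $N$* is a system in real variables $x$, which include $z$, consisting of

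- any number of linear equations, and
- $N$ conditions $A_j(x)\in\mathcal K_j$, where $A_j$ is affine and $\mathcal K_j\subseteq\mathbb R^d$ is convex,

whose projection $Q$ onto $z$ satisfies $\operatorname{conv}F\subseteq Q\subseteq\operatorname{conv}F_\epsilon$.

Thus, for every linear objective, the minimum over $Q$ is superoptimal and is matched or beaten by an $\epsilon$-feasible binary point. Linear programs have arity one. Second-order cone programs, including perspective formulations, can be written with arity three and size proportional to the total dimension of their cones. A dynamic program such as that of [3] yields a linear formulation with one inequality per transition [13].

Our main result is the following.

**Theorem 1.3.** *For every $0<\gamma<1$ and $d\ge1$ there are $\epsilon_0>0$ and $C$ with the following property. For all $\omega\ge4$ and $0<\epsilon\le\epsilon_0$ there is a binary instance of treewidth at most $\omega$, with only scaled constraints and with $n+m\le(\omega\log(1/\epsilon))^C$, all of whose $\epsilon$-formulations of arity $d$ have size at least*

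$$(1/\epsilon)^{(1-\gamma)(2\omega+1)}.$$

*For $1\le\omega\le3$ the same holds with $2\omega$ in place of $2\omega+1$.*

For fixed $\omega$ these instances are so small that no polynomial factor in $n$, $m$ or $\Delta$ can absorb any part of the exponent. The bound is tight for $\omega\ge 4$:

**Theorem 1.4.** *Let $0<\epsilon<1$ and $W=1+\max\{\kappa,2\Delta/\epsilon\}$. A binary instance of treewidth $\omega$ has a linear $\epsilon$-formulation of size $O((n+m)W^{2\omega+1})$. For pathwidth $\omega$, size $O((n+m)W^{\omega+1})$ suffices.*

The doubled exponent of $\kappa$ is also needed.

**Corollary 1.5.** *For every $0<\gamma<1$ and $d\ge1$ there are $\kappa_0$ and $C$ such that, for all $\omega\ge4$ and $\kappa\ge\kappa_0$, some binary instance of treewidth at most $\omega$ has the following properties. All its constraints are combinatorial with support at most $\kappa$, it has $n+m\le\kappa(\omega\log\kappa)^C$, and every formulation of arity $d$ has size at least $\kappa^{(1-\gamma)(2\omega+1)}$.*

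Theorem 1.3 does not cover semidefinite constraints of unbounded order. Nor does it bound the running time of arbitrary algorithms, which may use the subquadratic $(\min,+)$-convolution of Alman and Vassilevska Williams [2]. For algorithms we prove a reduction.

**Theorem 1.6.** *Fix $\omega\ge1$ and $c>0$. Suppose that, given a feasible problem (1) with integer objective and a tree-decomposition of width at most $\omega$, one can find a superoptimal point of $F_\epsilon$ in time $\epsilon^{-c\omega}$ times a polynomial in the input length. Then a maximum-weight cut in a graph with $n_0$ vertices and binary-encoded weights can be found in time $2^{cn_0/1.17}$ times a polynomial in the input length.*

Hence reaching the pathwidth exponent $\omega+1$ for a single $\omega\ge200$ would solve weighted maximum cut in time $2^{0.86n_0}$, up to polynomial factors. Williams's reduction [17] combined with [2] gives about $2^{0.999n_0}$. We know of no bound near $2^{0.86n_0}$ for arbitrary weights.

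The closest earlier work is that of Faenza, Muñoz and Pokutta [7] and Aboulker et al. [1], who bound extension complexity from below in terms of the treewidth of a graph on the variables. Korhonen [10] and Kluk and Nederlof [9] give width-based bounds for pure dynamic programs. Kothari and Lin [11] and Pelleriti and Pokutta [14] recently obtained exponential bounds that also cover semidefinite programs, the latter including knapsack polytopes. These results do not determine the constant in the exponent considered here. To our knowledge, no earlier bound for this problem exceeds the number of states. By Theorem 1.4, any such bound must use the branching of the tree.

Our proof builds a signed combination of feasible points that the formulation cannot exclude. This idea goes back to Yannakakis [18], and our weights are pseudo-densities in the sense of Chan et al. [5]. The decomposition in Section 3.2 adapts the one used in [8, 12], with linear forms in place of coordinates. The moment estimate is in the spirit of Raz [16]. As in [15], the random test is drawn after the formulation has been fixed.

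Section 1.1 recalls tree-decompositions. Section 2 constructs the instances, and Section 3 proves Theorem 1.3 and Corollary 1.5. Sections 4 and 5 prove Theorems 1.4 and 1.6. Section 6 lists the notation.

### 1.1 Tree-decompositions

**Definition 1.7. Tree-decomposition.** A tree-decomposition of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. *Treewidth* is the least possible width, and *pathwidth* is the least width when the tree is a path.

Every clique lies in some bag. In particular, some bag contains all the constraints in which a given variable occurs.

## 2 Examples

### 2.1 Five vectors with sum zero

Let $R\ge4$ be a power of two, let $k,D\ge1$, and put $\ell=k(\omega+1)$. Split $\ell$ coordinates into groups $C_1,\dots,C_{\omega+1}$ of size $k$. Given $g:\{1,\dots,5\}\to\{1,\dots,\omega+1\}$, define

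$$Y=\Big\{(y^1,\dots,y^5):\ y^i\in\{-R,\dots,R-1\}^\ell,\ \ y^i=0\text{ on }C_{g(i)},\ \ \sum_i y^i=0\Big\}.$$

We use two choices of $g$. The *staggered* choice $g(i)=i$ requires $\omega\ge4$. The *flat* choice is $g\equiv1$.

The *bits* of $y^i$ are the binary digits of the numbers $y^i_q+R$ for $q\notin C_{g(i)}$. A *monomial* is a product of between one and $D$ bits of a single $y^i$. A binary point is *tight* if it satisfies every constraint with equality.

**Lemma 2.1.** *For fixed $R$ and $D$ one can construct, in time polynomial in $\ell$, a system of integer inequalities in binary variables such that:*

*(a) Every tight point encodes an element of $Y$ and has, for each monomial, a variable equal to that monomial. Every element of $Y$ is encoded by a tight point.*

*(b) The system comes with a tree-decomposition of width at most $\omega$, and each variable occurs in at most three constraints.*

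*(c) Each coefficient vector has 1-norm at most $7D(8R)^k$. Hence, after scaling, $F_\epsilon=F$ whenever $1/\epsilon\ge8D(8R)^k$.*

*Proof.* Take a variable for each bit. For each group $C_r=\{q_0,\dots,q_{k-1}\}$ that carries bits, impose the *central* constraint

$$\sum_{j=0}^{k-1}(8R)^j\sum_{i=1}^5y^i_{q_j}\le0. \tag{2}$$

The inner sums have absolute value less than $8R$. So (2) holds with equality exactly when they all vanish.

Now fix $i$. Arrange the bits of $y^i$ by group into words $w^1,\dots,w^\omega$, and let $E_1,\dots,E_\omega$ be the corresponding central constraints. Let $J$ be $\omega$ times one more than the number of monomials of $y^i$. For $\omega<j\le J$, introduce a new word $w^j$ and the constraint

$$E_j:\qquad 2D\big(\mathrm{val}(w^j)-\mathrm{val}(w^{j-\omega})\big)+T_j\le0,$$

where $\mathrm{val}$ reads a word as a binary integer.

The terms $T_j$ are defined as follows. Assign the monomials of $y^i$ to the indices $j=2\omega,3\omega,\dots,J$, and set $T_j=0$ for all other $j$. If $j$ is assigned a product of $p$ bits, let

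$$T_j=(\text{sum of those bits})-p\,\pi_j-(\text{sum of }p-1\text{ new binary variables}).$$

Here $\pi_j$ is a new binary variable, and each bit is read from its copy among $w^{j-\omega},\dots,w^{j-1}$.

Since $|T_j|<2D$, equality in $E_j$ means that $w^j=w^{j-\omega}$ and $T_j=0$. The equation $T_j=0$ can always be satisfied, and it forces $\pi_j$ to equal the monomial. This proves (a).

A variable of $w^j$ occurs only in $E_j$, $E_{j+\omega}$ and at most one constraint between them. Put all central constraints in one bag. For each $i$, attach to it the path of bags $\{E_j,\dots,E_{j+\omega}\}$, $j=1,\dots,J-\omega$. This proves (b).

The 1-norm of (2) is at most $2(8R)^k$, and that of every other constraint is at most $4D(2R)^k+3D$. A violated integer inequality is violated by at least one, which gives (c). ∎

**Comment.** The sum of two staggered vectors ranges over $\omega+1$ groups. Adding a third vector to it means enumerating $(\omega+1)+\omega$ groups. Section 3 shows that no formulation avoids this cost.

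### 2.2 Combinatorial constraints

**Lemma 2.2.** *Let $\omega\ge4$ and $\kappa\ge8D(8R)^k$, and suppose the system of Lemma 2.1 has $m$ constraints. Its feasible set is a projection of that of a purely combinatorial instance with treewidth at most $\omega$, supports at most $\kappa$, and $O(m\kappa)$ variables and constraints.*

*Proof.* Consider a variable $z$ occurring in constraints $r,r',r''$ (possibly fewer). Replace each term $az$ by $|a|$ new copies of $z$, each with coefficient $\operatorname{sign}(a)$. List the copies as $z_1,\dots,z_p$, starting with the $p_0$ copies used in $r$. Force them to be equal by the cyclic inequalities $G_j:\ z_{j-1}\le z_j$, with indices modulo $p$.

Form a path of bags consisting of

- $\{G_1,G_j,G_{j+1},r\}$ for $1\le j\le p_0$,
- the middle bag $\{G_1,G_{p_0+1},r,r',r''\}$, and
- $\{G_1,G_j,G_{j+1},r',r''\}$ for $p_0<j\le p$.

Attach the middle bag to an old bag containing $r,r',r''$. All new bags have at most five elements. ∎

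## 3 Lower bound

Fix $\gamma$ and $d$. For $\omega\ge4$ use the staggered choice and put $L=(2\omega+1)k$. For $\omega\le3$ use the flat choice and put $L=2\omega k$. In both cases $\ell\le L\le2\ell$.

Choose a power of two $R$ with $R^{\gamma/8}\ge2\cdot800^4$, and set

$$\eta=10^{-4},\qquad \rho=\frac\eta3R^{-2000/\gamma},\qquad t=\Big\lceil\frac{\gamma\ell}{400}\Big\rceil,\qquad K=100^\ell(2R)^{8t}.$$

The constants $\Lambda$, $H$ and $D$ chosen below depend only on $\gamma$. Throughout, $\ell$ is sufficiently large in terms of $\gamma$ and $d$. In particular $32t\le\gamma\ell/10$, and so

$$(3\rho/\eta)^{2t}\le R^{-10\ell},\qquad 8^{4\ell}K^4\le R^{\gamma\ell/4}. \tag{3}$$

We write $\mathrm{avg}_U$ for the average over a finite set $U$, and $\mathbb T=\mathbb R/\mathbb Z$.

### 3.1 A random valid inequality

**Lemma 3.1.** *There are real trigonometric polynomials $\phi,f$ on $\mathbb T$ such that:*

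*(a) $\phi\ge0$, $\int\phi=1$, and $|\hat\phi(\lambda)|\le\rho$ for all $\lambda\ne0$.*

*(b) $0\le f\le1.01$ and $\int f\phi\le0.02$.*

*(c) $f(a_1)+\dots+f(a_5)\ge1$ whenever $a_1+\dots+a_5=0$.*

*Proof.* Choose $\alpha_1,\dots,\alpha_M\in\mathbb T$ independently and uniformly, and let $\delta=M^{-6}$. Any sum of five of these points, with repetition allowed, is uniform. So with probability at least $1-20/M$, no such sum is within $10\delta$ of zero. By Hoeffding's inequality and a union bound, with probability tending to one as $M\to\infty$,

$$\Big|\frac1M\sum_je^{2\pi\mathrm i\lambda\alpha_j}\Big|\le\rho\qquad\text{for all integers }0<|\lambda|\le\frac1{\rho\delta}.$$

Fix points with both properties.

Let $\phi_0$ be the density of a uniformly chosen $\alpha_j$ plus uniform noise in $[-\delta,\delta]$. The noise multiplies the Fourier coefficient at $\lambda$ by $\sin(2\pi\lambda\delta)/(2\pi\lambda\delta)$. Hence $\phi_0$ satisfies (a).

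Let $f_0:\mathbb T\to[0,1]$ be continuous, equal to $0$ within distance $\delta$ of the set $\{\alpha_j\}$, and equal to $1$ at distance at least $2\delta$ from it. Then $f_0$ satisfies (c). Take a trigonometric polynomial $f$ with $f_0\le f\le f_0+0.01$, so that $\int f\phi_0\le0.01$. Fejér means of $\phi_0$ retain (a) and converge to $\phi_0$ in $L^1$. Let $\phi$ be one of sufficiently high order. ∎

Let $\Lambda\ge1$ bound the degrees of $\phi$ and $f$. Draw $\xi\in\mathbb R^\ell$ with independent $N(0,\Lambda^2/\ell)$ entries. Independently, draw $\theta$ uniformly from $\Gamma=\{\theta\in\mathbb T^5:\sum_i\theta_i=0\}$. The symbols $\mathbb E$ and $\mathbb P$ refer to $(\xi,\theta)$.

**Definition 3.2. Labels and weights.** The *labels* of $y\in Y$ are $a_i=\theta_i+\xi^Ty^i \bmod 1$. For $S\subseteq\{1,\dots,5\}$ let $u_S(y)=\prod_{i\in S}(\phi(a_i)-1)$, with $u_\emptyset=1$. Define the following functions on $Y$:

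$$s=\sum_if(a_i)-1,\qquad \Phi=\sum_{|S|\le2}u_S,\qquad \Psi=1+\sum_i\phi(a_i),\qquad \Theta=\Phi+12\eta\Psi.$$

Let $H\ge1$ be a bound on $|\Theta|$ that depends only on $\phi$.

The labels sum to zero, so $0\le s\le5$ on $Y$. Nevertheless, $s$ is negative on average against the signed weight $\Theta$.

**Lemma 3.3.** *For each $y\in Y$, $\ \mathbb E[s(y)\Theta(y)]\le-0.8$.*

*Proof.* The labels are uniform on $\Gamma$, so any four of them are independent and uniform. Hence $\mathbb E\Phi=1$, and $\mathbb E[f(a_i)u_S]=0$ for $|S|\le2$ unless $S\subseteq\{i\}$. Therefore $\mathbb E[s\Phi]=5\int f\phi-1\le-0.9$. Also $\mathbb E[s\Psi]\le30$. ∎

The next lemma lets us express the inequality $s\ge0$, up to a small error, with few variables.

**Lemma 3.4.** *There is a $D$, depending only on $\gamma$, and a function $\tilde s=\sum_ip_i(y^i)$, where the $p_i$ are polynomials of degree at most $D$ that depend on $(\xi,\theta)$, such that for each $y\in Y$*

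$$\tilde s(y)\ge s(y)\qquad\text{and}\qquad\mathbb E[\tilde s(y)-s(y)]\le\frac1{20H}.$$

*Proof.* Let $D$ be even, $B=\sum_\lambda|\hat f(\lambda)|$ and $\sigma=\xi^Ty^i$. Replace $f(\theta_i+\sigma)$ by its Taylor polynomial in $\sigma$ of degree $D-1$, plus the remainder bound $B(2\pi\Lambda\sigma)^D/D!$. This increases the value by an amount between zero and twice that bound. The variable $\sigma$ is centered Gaussian with variance at most $\Lambda^2R^2$. Summing over $i$,

$$\mathbb E[\tilde s-s]\le10B\,\frac{(2\pi^2\Lambda^4R^2)^{D/2}}{(D/2)!},$$

which tends to zero as $D\to\infty$. ∎

From now on, $D$ has this value.

### 3.2 Regular sets

We show that every subset of $Y$ of density somewhat above $R^{-L}$ contains a set on which $\Theta$ has nonnegative average with very high probability.

**Definition 3.5. Forms, spread sets and regular sets.** A *form* is a map $y\mapsto cy=\sum_ic_iy^i$ with $0\ne c\in\mathbb Z^5$. It is *short* if the support of $c$ has at most two elements. A form is *spread* on a nonempty set $U\subseteq Y$ if it takes no value on more than $|U|/K$ points of $U$.

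The set $U$ is *$S$-spread* if every form supported in $S$ is spread on it. The set $U$ is *regular* if

(a) every short form is either constant or spread on $U$, and

(b) some pair $P\subseteq\{1,\dots,5\}$ contains the supports of all short forms that are constant on $U$.

**Lemma 3.6.** *Let $\beta=R^{-L+\gamma\ell/4}$. Every subset of $Y$ with more than $\beta|Y|$ points contains a regular set.*

*Proof.* While some short form is neither constant nor spread, restrict to the points where it takes its most frequent value. The linear span of the constant forms contains $\mathbf 1=(1,\dots,1)$ and grows at each step, so there are at most four steps. We reach a set $U$ that satisfies (a). By (3),

$$|U|>8^{4\ell}R^{-L}|Y|. \tag{4}$$

Suppose (b) fails. Then there are constant short forms $c,c'$ such that $c$ has a support of size two that does not contain the support of $c'$. (Two forms with different singleton supports can be added to obtain $c$.) Together these supports cover three or four indices. Hence $c,c',\mathbf 1$ span a space $Z$ of dimension three.

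Deleting entry $i$ from these vectors lowers their rank only if the unit vector $e_i$ lies in $Z$, and then lowers it by one. This happens for at most one $i$. Otherwise $Z=\operatorname{span}(e_i,e_j,\mathbf 1)$, and every short vector in that space is supported in $\{i,j\}$.

Let $I_r=\{i:g(i)\ne r\}$, and let $\nu=k\sum_r(|I_r|-1)\le4\ell$, where the sum is over nonempty $I_r$. In a coordinate $q\in C_r$, the entries $(y^i_q)_{i\in I_r}$ of the points of $U$ satisfy three fixed linear equations, given by $c$, $c'$ and $\mathbf 1$. In the flat case these have rank three for every $r\ne1$. In the staggered case they have rank three for all $r$, except for at most one $r$ where the rank is two. An affine space of dimension $j$ has at most $(2R)^j$ points with entries in $\{-R,\dots,R-1\}$. In both cases, therefore,

$$|U|\le(2R)^{\nu-L}.$$

On the other hand $|Y|\ge(R/4)^\nu$, because in each coordinate all but one of these entries may be chosen freely in $[0,R/4)$. Thus $|U|\le8^{\nu}R^{-L}|Y|$, contradicting (4). ∎

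To control averages over spread sets we need a counting bound.

**Lemma 3.7.** *Let $\mathcal A\subset\mathbb Z$ be finite and nonempty, and let $V\subseteq\mathbb R^\ell$ be a subspace of dimension at most $h$. At most $48^\ell|\mathcal A|^h$ points of $\mathcal A^\ell$ lie within Euclidean distance $\sqrt\ell$ of $V$.*

*Proof.* Given such a point $v$, let $w\in V$ be nearest to it and put $o=v-\lfloor w\rfloor$. Then $o$ is integral and $\|o\|_1\le2\ell$. This leaves at most $2^\ell\binom{3\ell}{\ell}\le16^\ell$ choices of $o$.

Given $o$, the point $v$ is determined by which of the inequalities $w_q+o_q\ge\alpha$ hold, for $1\le q\le\ell$ and $\alpha\in\mathcal A$. By the standard bound for halfspace arrangements, the number of such patterns over $w\in V$ is at most $\sum_{j\le h}\binom{\ell|\mathcal A|}{j}\le e^\ell|\mathcal A|^h$. ∎

**Lemma 3.8.** *If $1\le|S|\le2$ and $U$ is $S$-spread, then $\mathbb P(|\mathrm{avg}_U\,u_S|>\eta)\le R^{-10\ell}$.*

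*Proof.* Let $\mathcal L$ be the set of integer vectors with support exactly $S$ and entries of absolute value at most $\Lambda$. Then $|\mathcal L|\le4\Lambda^2$. The function $u_S$ is a combination of the characters $\exp(2\pi\mathrm i(\lambda^T\theta+\xi^T(\lambda y)))$, $\lambda\in\mathcal L$, with coefficients of modulus at most $\rho$. Expanding the power and integrating over $\xi$ and $\theta$ gives

$$\mathbb E(\mathrm{avg}_U\,u_S)^{2t}\le\rho^{2t}\operatorname*{avg}_{y_1,\dots,y_{2t}\in U}\ \sum_{\lambda_1,\dots,\lambda_{2t}\in\mathcal L}\exp\Big(-\frac{2\pi^2\Lambda^2}{\ell}\Big\|\sum_j\lambda_jy_j\Big\|^2\Big). \tag{5}$$

Let $V_j$ be the span of the vectors $y^i_p$ with $p\le j$ and $i\in S$. Its dimension is at most $4t$. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$. Then

$$\Big\|\sum_j\lambda_jy_j\Big\|^2=\sum_j\Big\|\Pi_j\sum_{p\ge j}\lambda_py_p\Big\|^2. \tag{6}$$

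Call index $j$ *free* if $cy_j$ has distance at least $\sqrt\ell$ from $V_{j-1}$ for every form $c$ supported in $S$ with $\|c\|_\infty\le2\Lambda$. Put $X_j=2$ if $j$ is free, and $X_j=4\Lambda^2$ otherwise.

By (6), the exponential in (5) is a product whose $j$th factor depends only on $\lambda_j,\dots,\lambda_{2t}$. We claim that this factor, summed over $\lambda_j$, is at most $X_j$. This is clear if $j$ is not free. If $j$ is free, the points $\Pi_j(\lambda y_j)$, $\lambda\in\mathcal L$, are at mutual distance at least $\sqrt\ell$. After any translation, at most one of them has norm below $\sqrt\ell/2$. The sum is then at most $1+4\Lambda^2e^{-\pi^2\Lambda^2/2}\le2$, as claimed. Summing over $\lambda_1,\lambda_2,\dots$ in this order bounds the inner sum of (5) by $\prod_jX_j$.

Now fix $y_1,\dots,y_{j-1}$. For a given $c$, the entries of $cy_j$ lie in a set of at most $(2R)^2$ integers. By Lemma 3.7 and the spread assumption, the fraction of $y_j\in U$ for which $j$ is not free is at most

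$$(4\Lambda+1)^2\,\frac{48^\ell(2R)^{8t}}K\le\frac1{4\Lambda^2}.$$

So the conditional average of $X_j$ is at most $3$, and (5) is at most $(3\rho)^{2t}$. Markov's inequality and (3) finish the proof. ∎

**Corollary 3.9.** *If $U$ is regular, then $\mathbb P(\mathrm{avg}_U\,\Theta<0)\le12R^{-10\ell}$.*

*Proof.* With $P$ as in Definition 3.5,

$$\Phi=\prod_{i\in P}\phi(a_i)+\sum_{|S|\le2,\ S\not\subseteq P}u_S.$$

The product is nonnegative and the sum has twelve terms. It suffices to show that each term satisfies $|\mathrm{avg}_U\,u_S|\le\eta\,\mathrm{avg}_U\Psi$, except with probability $R^{-10\ell}$.

If $U$ is $S$-spread, this follows from Lemma 3.8 and $\Psi\ge1$. Otherwise, some form supported in $S\cap P$ is constant on $U$. Then $S=\{i,j\}$, where $y^i$ is constant on $U$ and $j\notin P$. The set $U$ is $\{j\}$-spread, so Lemma 3.8 gives, with the required probability,

$$|\mathrm{avg}_U\,u_S|=|\phi(a_i)-1|\cdot|\mathrm{avg}_U\,u_{\{j\}}|\le\eta(1+\phi(a_i))\le\eta\,\mathrm{avg}_U\Psi.\qquad∎$$

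### 3.3 A point that a small formulation cannot exclude

**Lemma 3.10.** *Consider the instance of Lemma 2.1 with the above $R$ and $D$, and let $1/\epsilon\ge8D(8R)^k$. Every $\epsilon$-formulation of arity $d$ has size greater than $R^{L-\gamma\ell/2}$.*

*Proof.* Suppose there is one of size $N\le R^{L-\gamma\ell/2}$. We may assume $N\ge1$. For each $y\in Y$, fix a solution $x(y)$ of the formulation whose projection is a tight point encoding $y$.

*Step 1: finitely many tests.* Let $\mathcal F_j$ be the set of functions $h(y)=\alpha(A_j(x(y)))$, with $\alpha$ affine, that are nonnegative on $Y$ and have $\mathrm{avg}_Yh=1$. It contains the constant function $1$. It lies in the unit sphere of a space of dimension at most $d+1$, under the norm $\mathrm{avg}_Y|h|$. Hence it contains an $(\eta/H)$-net of size at most $(3H/\eta)^{d+1}$.

Let $\mathcal N$ be the union of these nets, and let $N'=|\mathcal N|$. For large $\ell$,

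$$N'\le R^{2\ell},\qquad 2N'H\beta\le\eta. \tag{7}$$

Let $Y'$ be the set of $y$ with $h(y)\le2N'$ for all $h\in\mathcal N$. By Markov's inequality, $|Y'|\ge|Y|/2$.

*Step 2: decomposition.* Fix $h\in\mathcal N$ and start from the function $h1_{Y'}$. While its support has more than $\beta|Y|$ points, choose a regular subset $U$ of the support by Lemma 3.6. Subtract the largest multiple of $1_U$ that keeps the function nonnegative. Each step shrinks the support, so we obtain

$$h1_{Y'}=\sum_U\tau_U1_U+h',$$

with at most $|Y|$ regular sets and with $\tau_U\ge0$. The remainder satisfies $0\le h'\le2N'$ and is supported on at most $\beta|Y|$ points.

None of these choices depends on $(\xi,\theta)$. Let $\mathcal E$ be the event that $\mathrm{avg}_U\Theta\ge0$ for every regular set used, over all $h\in\mathcal N$. Since $|Y|\le(2R)^{4\ell}\le R^{5\ell}$, Corollary 3.9 gives $\mathbb P(\mathcal E)\ge1-12R^{-3\ell}$.

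On $\mathcal E$, (7) gives $\mathrm{avg}_Y(1_{Y'}\Theta h)\ge-\eta$ for $h\in\mathcal N$. By the net property, the same average is at least $-2\eta$ for all $h\in\bigcup_j\mathcal F_j$. So on $\mathcal E$, the signed weight $\mu=1_{Y'}\Theta+3\eta$ satisfies

$$\mathrm{avg}_Y(\mu h)\ge\eta\qquad\text{for all }h\in\textstyle\bigcup_j\mathcal F_j. \tag{8}$$

*Step 3: choice of the inequality.* By Lemma 3.3, $\mathbb E\,\mathrm{avg}_Y(\mu s)\le-0.4+15\eta$. Using $|\mu|\le2H$ and Lemma 3.4,

$$\mathbb E\big[1_{\mathcal E}\,\mathrm{avg}_Y(\mu\tilde s)\big]\le-0.4+15\eta+10H\cdot12R^{-3\ell}+0.1<0.$$

Fix $(\xi,\theta)$ for which (8) holds and $\mathrm{avg}_Y(\mu\tilde s)<0$.

*Step 4: the point.* Taking $h=1$ in (8) shows that $\mathrm{avg}_Y\mu>0$. Define

$$x^*=\frac{\sum_y\mu(y)\,x(y)}{\sum_y\mu(y)}.$$

This is an affine combination of the $x(y)$, so it satisfies the linear equations of the formulation. By (8), every affine function that is nonnegative on the points $A_j(x(y))$ is nonnegative at $A_j(x^*)$. Hence $A_j(x^*)$ lies in their convex hull, and therefore in $\mathcal K_j$. The projection $z^*$ of $x^*$ thus belongs to $Q$, which equals $\operatorname{conv}F$ by Lemma 2.1(c).

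The point $z^*$ satisfies every constraint of the instance with equality. It is therefore a convex combination of tight points. By Lemma 2.1(a), $\tilde s$ agrees on tight points with an affine function of the monomial variables. That function is nonnegative at all tight points, because $\tilde s\ge s\ge0$. But its value at $z^*$ is $\mathrm{avg}_Y(\mu\tilde s)/\mathrm{avg}_Y\mu<0$, a contradiction. ∎

*Proof of Theorem 1.3.* Let $k$ be the largest integer with $8D(8R)^k\le1/\epsilon$. If $\epsilon_0$ is small in terms of $\gamma$ and $d$, then $\ell\ge k$ is as large as required. Since $R\ge(8R)^{1-\gamma/4}$, we also have $R^k\ge(1/\epsilon)^{1-\gamma/2}$. By Lemma 3.10 and $\ell\le L$, the size exceeds

$$R^{(1-\gamma/2)L}\ge(1/\epsilon)^{(1-\gamma)L/k}.$$

Finally, $n+m$ is bounded by a polynomial in $\ell\le2\omega\log_2(1/\epsilon)$ that depends only on $\gamma$. ∎

*Proof of Corollary 1.5.* Take $\epsilon=1/\kappa$ and apply Lemma 2.2. A formulation of the new instance projects to one of the old instance, with the same size and arity. ∎

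## 4 Dynamic programming formulation

This section proves Theorem 1.4. The recursion is essentially that of [3]. We save one in the exponent because adjacent bags need share at most $\omega$ constraints. The passage to a linear program follows [13].

**Rounding.** Multiply each scaled constraint by $\Delta/\epsilon$ and round its coefficients down. At binary points, rounding lowers the left-hand side by an amount between $0$ and $\Delta$. So the set $F'$ of binary solutions of the new system satisfies $F\subseteq F'\subseteq F_\epsilon$. Every constraint now has integer coefficients of 1-norm at most $W-1$. Its partial sums therefore take at most $W$ values.

**Recursion.** Take a rooted decomposition of width $\omega$ in which no bag is contained in an adjacent bag. It has at most $m$ nodes. Assign each variable to a node whose bag contains all its constraints.

The state at a node is the vector of partial sums of the constraints in its bag. Starting from zero, perform the following steps.

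1. Add the message of each child, one child at a time.
2. Choose the value of each assigned variable, one at a time, and add its contribution.
3. Check the constraints that are absent from the parent's bag. Send the remaining sums to the parent as the message.

A *transition* is a possible choice of inputs for one step; in step 3, only states that pass the check are allowed. There are at most $W^{\omega+1}$ states and $W^\omega$ messages. So each of the $O(n+m)$ steps has $O(W^{2\omega+1})$ transitions. For a path rooted at an end, the only message at a node is added to the zero state, and each step has $O(W^{\omega+1})$ transitions. Complete runs of the recursion correspond exactly to the points of $F'$.

**Linear program.** Give each transition a nonnegative weight, and impose three kinds of equations.

- For each value of each intermediate result, the transitions that produce it and those that use it have equal total weight.
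- The transitions of the last step at the root have total weight one.
- $z_j$ equals the total weight of the transitions that set $z_j=1$.

Every run gives a solution. Conversely, given a solution, sample a transition of the last step according to its weight. Continue down the tree, each time sampling among the transitions that produce the required value, in proportion to their weights. This yields a random run that uses each transition with probability equal to its weight. The projection of the linear program is therefore $\operatorname{conv}F'$. ∎

## 5 Hardness for general algorithms

This section proves Theorem 1.6. We use the following construction of Coppersmith and Winograd [6, Section 6]. As $h\to\infty$, there is a family of $(27/4)^{h-o(h)}$ ordered partitions $(I^j_1,I^j_2,I^j_3)$ of a $3h$-element set into $h$-element parts, such that $I^j_1,I^{j'}_2,I^{j''}_3$ form a partition only if $j=j'=j''$. We may assume that the size of the family is a power of two.

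**Encoding bits in a sum.** Take an index $j$ and three strings $\sigma_1,\sigma_2,\sigma_3\in\{1,\dots,8\}^h$. Define numbers $v_1,v_2,v_3$ with $3h$ decimal digits as follows. In the positions $I^j_i$, the number $v_i$ has zeros. In those positions the first of the other two numbers has the digits $\sigma_i$, and the second has their complements to $9$. Then

$$v_1+v_2+v_3=T:=10^{3h}-1.$$

Let $Z_i$ be the set of numbers that arise as $v_i$.

Conversely, suppose that numbers $v_i\in Z_i$ have sum $T$. Their total digit sum is at least $27h$, with equality exactly when no carry occurs. In that case each position holds at most one zero, since no digit exceeds $8$. The three zero sets then form a partition, so the triple comes from a unique $(j,\sigma_1,\sigma_2,\sigma_3)$.

The number $v_i$ determines $j$ and the two strings other than $\sigma_i$. Thus a triple stores

$$b=(9+\log_2(27/4)-o(1))\,h$$

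free bits, and each bit can be read from at least two of the three numbers.

Let $R$ be the least power of two above $T$. Since $(9+\log_2(27/4))/\log_2 1000>1.179$, we can fix $h$ so that $b\ge1.17\log_2(8R)$.

**The reduction.** Given a graph on $n_0$ vertices, apply Lemma 2.1 with the flat choice, $k=\lceil n_0/(\omega b)\rceil$ and $D=2\log_2(2R)$. In each of the $\omega k$ coordinates $q\notin C_1$, read

$$(v_1,v_2,v_3)=(y^1_q,\ y^2_q,\ y^3_q+T).$$

Assign one stored bit to each vertex, to indicate its side of the cut.

Any two stored bits can be read from a common vector among $y^1,y^2,y^3$, using at most two of its entries. On tight points, every integer-valued function of two entries of one $y^i$ is an integer affine function of the monomial variables. Hence each of the following quantities is given on tight points by an integer affine function, where undefined values are set to zero:

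1. the total slack of the unscaled constraints, which is affine at all binary points;
2. the number of entries that violate $v_i\in Z_i$ or $y^4=y^5=0$;
3. the total decimal digit sum of the $v_i$;
4. minus the weight of the cut.

Combine them lexicographically, in this order, using multipliers of polynomial bit length. A feasible point minimizes the first three exactly when it is tight, has $y^4=y^5=0$, and stores bits as above in every coordinate. Every cut arises from such a point. So an optimal point gives a maximum-weight cut.

Take $1/\epsilon=8D(8R)^k=O(2^{n_0/(1.17\omega)})$. Then $F_\epsilon=F$, so the assumed algorithm returns an optimal point. The instance has polynomial length, and $\epsilon^{-c\omega}=O(2^{cn_0/1.17})$. ∎

## 6 Glossary

- $a_i$, $u_S$, $\Phi$, $\Psi$, $\Theta$. Labels and weights. Definition 3.2.
- $\beta$. The density above which a subset of $Y$ contains a regular set. Lemma 3.6.
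- $D$. The largest degree of a monomial. Section 2.1 and Lemma 3.4.
- $\Delta$, $\kappa$. The largest supports of scaled and of combinatorial constraints.
- $F$, $F_\epsilon$. The feasible and the $\epsilon$-feasible binary points. Definition 1.2.
- $k$, $\ell$. The number of coordinates in one group and in all groups.
- $L$. Equal to $(2\omega+1)k$ in the staggered case and $2\omega k$ in the flat case.
- $R$. The entries of each $y^i$ lie in $\{-R,\dots,R-1\}$.
- $s$, $\tilde s$. The slack of the random valid inequality, and its polynomial upper bound.
- $Y$. The set of quintuples with sum zero. Section 2.1.
- **form, spread, regular.** Definition 3.5.
- **tight point.** A binary point that satisfies every constraint with equality.
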